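# Rank Aggregation on Choice Graphs: A Short Proof and Smaller Formulations

Claude

*Autonomous unpublished manuscript*

Jagabathula and Rusmevichientong (2019) proved that the rank aggregation problem behind the *limit of rationality* has an efficient algorithm and a compact linear program in three cases: the choice graph is a tree, has bounded tree width, or has bounded choice depth. We derive all six statements from one elimination step. The step preserves the optimal cost, which justifies the algorithms. It never increases the cost of a fractional solution, which makes the linear programs exact. Tree width and choice depth are treated together, because each bounds the number of distinct products that a ranking chooses from a bag. The proof uses no outside result beyond the separating hyperplane theorem, and it matches or improves each original bound.

*Key words:* rank aggregation, choice graph, variable elimination, limit of rationality

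## 1. Introduction

A retailer who fits a random utility model to sales data must search over probability distributions on rankings of the products. Standard fitting methods reduce this search to a sequence of *rank aggregation* problems. In each one, every possible choice from every offer set carries a cost, and the goal is a ranking of least total cost. The problem is NP-hard in general.

Jagabathula and Rusmevichientong (2019), henceforth JR, identified structure that makes it tractable. They record the dependence among offer sets in a *choice graph*. Their main result, tabulated in their Section 1.1, bounds both the running time and the size of an exact linear program (LP) in terms of this graph. This paper gives a short proof of that whole table.

### 1.1 Main Contributions

For $n$ products and $m$ offer sets, the bounds are as follows, up to constant factors.

| Choice graph | Operations, JR | Operations, here | LP variables, JR | LP variables, here |
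|---|---|---|---|---|
| Tree (JR Thms. 4.1, 4.2) | $nm$ | $nm$ | $nm$ | $nm$ |
| Tree width $w$ (JR Thms. 5.4, 5.5) | $mn^{2w+4}$ | $(w+1)mn^{w+2}$ | $mn^{2w+2}$ | $mn^{w+1}$ |
| Choice depth $d$ (JR Thms. 5.8, 5.9) | $mn^{2d+4}$ | $mn^{2d+2}$ | $mn^{2d+2}$ | $mn^{d+1}$ |

In both papers, the last column also bounds the number of constraints. The proof is simpler in three ways.

1. *No distribution over rankings is constructed.* JR establish their LPs through a four-case mass function for two sets, a product construction on trees, a second such construction on bags, and a reduction between two polytopes (their Appendices C.2, D.2, and D.5). Here, exactness follows from the algorithm, and each LP requires one inequality.

2. *No consistency test is needed.* JR's dynamic programs test pairs of states for preference cycles, and they use different state spaces for width and depth. We use one list of actual rankings for all bags, and the same argument covers both parameters.

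3. *Rational separation is invoked once.* A single splice of two rankings replaces the value functions on subtrees and the simultaneous separation of all children of a node.

### 1.2 Literature Review

Three lines of work bear on this paper. The closest is JR, whose proof is the only earlier one we know. The concepts and the theorem are theirs. We also reuse two of their observations, with proofs: two minima suffice to process an edge of a tree, and $d+1$ products determine all choices in a bag of depth $d$.

The second line is optimization on tree-like structures. Our basic step is variable elimination (Bertelè and Brioschi 1972, Dechter 1999), and the splicing form of rational separation is a multivalued dependency in the sense of Fagin (1977). That locally consistent distributions on a tree of bags extend to a joint distribution goes back to Vorob'ev (1962). Kolman and Koutecký (2015) give the corresponding LP for constraint satisfaction, and our formulation in Section 5 is of that type. The idea of certifying an LP by a dynamic program appears in Martin et al. (1990) and Wainwright et al. (2005). None of these techniques is new here, and we do not rely on their theorems. Our contribution is the short route they allow when applied directly to functions of rankings.

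The third line describes the random utility polytope without assumptions on a choice graph. Fiorini (2004) gave a network flow proof of the characterization of Falmagne (1978). Chang et al. (2026) use that network to solve rank aggregation as a shortest path problem. The network has $2^n$ nodes, so it does not yield the bounds above.

## 2. Problem Formulation

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of products, and let $\mathcal M$ be a collection of $m$ nonempty offer sets $S\subseteq N$. A *ranking* is a linear order on $N$. The *winner* $\sigma[S]$ is the most preferred product of $S$ under the ranking $\sigma$.

Let $x^\sigma_{i,S}$ equal $1$ if $\sigma[S]=i$ and $0$ otherwise, and let $\mathscr M$ be the convex hull of the vectors $x^\sigma$. Given real costs $c_{i,S}$, the *Rank Aggregation LP* is

$$
\min_{x\in\mathscr M}\ \sum_{S\in\mathcal M}\sum_{i\in S}c_{i,S}\,x_{i,S}\;=\;\min_\sigma\ \sum_{S\in\mathcal M}c_{\sigma[S],S}. \tag{1}
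$$

To solve it means to find the optimal value and an optimal ranking. An arithmetic operation or a comparison counts as one operation.

For $\mathcal A\subseteq\mathcal M$, the *pattern* of $\sigma$ on $\mathcal A$ is $(\sigma[S]:S\in\mathcal A)$. Thus a pattern always comes from some ranking. Two rankings *agree on* $\mathcal A$ if they have the same pattern there. A real function of rankings is *$\mathcal A$-local* if it depends only on the pattern on $\mathcal A$.

## 3. Rational Separation and Elimination

**Definition 3.1 (Rational Separation and Choice Graph)** Write $\mathcal A\perp\!\!\!\perp\mathcal B\mid\mathcal C$ if, whenever $\tau$ and $\sigma$ agree on $\mathcal C$, some ranking agrees with $\tau$ on $\mathcal A\cup\mathcal C$ and with $\sigma$ on $\mathcal B\cup\mathcal C$. A graph $\mathsf G$ with vertex set $\mathcal M$ is a *choice graph* if this holds whenever $\mathcal C$ *separates* $\mathcal A$ from $\mathcal B$, that is, whenever every path from $\mathcal A$ to $\mathcal B$ meets $\mathcal C$.

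These are JR's Definitions 3.1 and 3.3, with the two witnessing rankings named. Fix a choice graph $\mathsf G$.

An *elimination sequence* is a list of collections $\mathcal X_1,\dots,\mathcal X_L$ with union $\mathcal M$ such that each $t\ge2$ has a parent $p(t)<t$ and a collection $\mathcal C_t\subseteq\mathcal X_{p(t)}$ separating $\mathcal X_t$ from $\mathcal X_1\cup\dots\cup\mathcal X_{t-1}$.

For a function $f$ of rankings, define

$$
f^{\mathcal C}(\sigma)=\min\{f(\tau):\tau\text{ agrees with }\sigma\text{ on }\mathcal C\}.
$$

This function is $\mathcal C$-local, and $f^{\mathcal C}\le f$.

**The algorithm.** The input consists of functions $f_1,\dots,f_L$, where $f_t$ is $\mathcal X_t$-local.

> For $t=L,\dots,2$, add $f_t^{\mathcal C_t}$ to $f_{p(t)}$ and set $f_t$ aside. Return $\min f_1$.

The functions remain local because $\mathcal C_t\subseteq\mathcal X_{p(t)}$. To apply the algorithm to (1), let $f_t(\sigma)$ be the sum of $c_{\sigma[S],S}$ over the sets $S$ that first appear in $\mathcal X_t$.

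**Lemma 3.2 (Elimination Preserves the Optimum)** *The algorithm returns the minimum of $f_1+\dots+f_L$.*

*Proof:* Just before step $t$, put $h=f_1+\dots+f_{t-1}$ and $g=f_t^{\mathcal C_t}$. The step replaces the total $h+f_t$ by $h+g$, which is no larger. Conversely, given $\sigma$, take $\tau$ that agrees with $\sigma$ on $\mathcal C_t$ and has $f_t(\tau)=g(\sigma)$. By Definition 3.1, some $\rho$ agrees with $\tau$ on $\mathcal X_t$ and with $\sigma$ on $\mathcal X_1\cup\dots\cup\mathcal X_{t-1}$. Then $(h+f_t)(\rho)=(h+g)(\sigma)$, so the two minima are equal. ■

The proof also recovers a minimizer. Start with a pattern minimizing the final $f_1$. For $t=2,\dots,L$, append the pattern on $\mathcal X_t$ of the ranking $\tau$ above, whose selection uses only the winners already fixed on $\mathcal C_t$. This gives all winners of an optimal ranking. A topological sort that places each winner above the rest of its offer set then produces an optimal ranking in $O(nm)$ operations.

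Next, let $y_t$ be a probability distribution on the patterns on $\mathcal X_t$, for each $t$. Write $\mathbb E_t f$ for the mean of an $\mathcal X_t$-local function $f$ under $y_t$.

**Lemma 3.3 (Elimination Certifies the LP)** *Suppose that*

$$
\mathbb E_{p(t)}\,f^{\mathcal C_t}\le\mathbb E_t\,f\qquad\text{for all }t\ge2\text{ and all }\mathcal X_t\text{-local }f. \tag{2}
$$

*Then one distribution over rankings induces all of $y_1,\dots,y_L$.*

*Proof:* Run the algorithm on arbitrary local functions. By (2), no step increases the sum of the means of the remaining functions. At the end, that sum is $\mathbb E_1f_1\ge\min f_1$. By Lemma 3.2, the original functions therefore satisfy

$$
\sum_t\mathbb E_tf_t\ \ge\ \min_\sigma\sum_tf_t(\sigma).
$$

The left side is an arbitrary linear function of $y=(y_1,\dots,y_L)$. The right side is its minimum over the vectors induced by single rankings. Hence no hyperplane strictly separates $y$ from those vectors, and $y$ lies in their convex hull. ■

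## 4. Rank Aggregation in Trees

**Theorem 4.1 (Linear Time and Compact LP for Trees)** *If $\mathsf G$ is a tree, then (1) can be solved in $O(nm)$ operations. Moreover, $\mathscr M$ is the projection onto $x$ of the following system, which has $O(nm)$ variables and constraints. For each $S\in\mathcal M$, the vector $(x_{i,S}:i\in S)$ is a probability distribution. For each edge $e=\{A,B\}$ with $A\cap B\ne\varnothing$,*

$$
x_{r,A}\le z_{r,e}\ \text{ and }\ x_{r,B}\le z_{r,e}\quad\forall\,r\in A\cap B,\qquad\sum_{r\in A\cap B}z_{r,e}=1. \tag{3}
$$

This is JR's system, with the necessary convention that an edge between disjoint sets imposes no constraint.

*Proof:* Root $\mathsf G$ and number its vertices $S_1,\dots,S_m$ so that parents precede children. A path from $S_t$ that avoids its parent stays in the subtree of $S_t$. Hence $\mathcal X_t=\{S_t\}$ and $\mathcal C_t=\{S_{p(t)}\}$ form an elimination sequence.

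*Running time.* Put $A=S_t$, $B=S_{p(t)}$, and $K=A\cap B$. Distinct products of $K$ cannot be the winners of $A$ and $B$ under one ranking. Every other pair $(a,b)\in A\times B$ can: begin the ranking with $a,b$ if $a\notin B$, with $b,a$ if $b\notin A$, and with $a$ if $a=b$. So, regarding an $\{A\}$-local $f$ as a function on $A$ and $g=f^{\{B\}}$ as a function on $B$, we have

$$
g(b)=\begin{cases}\min_A f&\text{if }b\notin K,\\[2pt] \min\{f(b),\ \min_{A\setminus K}f\}&\text{if }b\in K,\end{cases} \tag{4}
$$

where an empty minimum is $+\infty$. Each elimination step and each recovery step therefore takes $O(n)$ operations.

*Exactness.* Any distribution over rankings satisfies (3), with $z_{r,e}$ the probability that $r$ wins $A\cap B$. For the converse, take a feasible point and verify (2) for $y_t=(x_{i,S_t})_i$.

Adding a constant to $f$ shifts both sides of (2) equally, so assume $\min_Af=0$. Then $g\ge0$, and $g$ vanishes outside $K$. This settles the case $K=\varnothing$. Otherwise, put $\gamma=\max_Kg$. By (4), $g\le f$ on $K$ and $\gamma\le f$ on $A\setminus K$. By (3), the slacks $z_{r,e}-x_{r,A}$ are nonnegative and sum to $\sum_{a\in A\setminus K}x_{a,A}$. Therefore

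$$
\sum_{b\in B}g(b)x_{b,B}\ \le\ \sum_{r\in K}g(r)z_{r,e}\ \le\ \sum_{r\in K}g(r)x_{r,A}+\gamma\sum_{a\in A\setminus K}x_{a,A}\ \le\ \sum_{a\in A}f(a)x_{a,A}.
$$

This is (2), so Lemma 3.3 gives $x\in\mathscr M$. ■

## 5. Rank Aggregation in General Graphs

### 5.1 Tree Width, Choice Depth, and Winners

**Definition 5.1 (Tree Width and Choice Depth)** A *tree decomposition* of $\mathsf G$ is a tree whose nodes are nonempty subcollections of $\mathcal M$, called *bags*, with two properties. The bags containing any given offer set form a nonempty subtree, and any two adjacent offer sets share a bag. A bag $\mathcal X$ with union $U=\bigcup_{S\in\mathcal X}S$ has *width* $|\mathcal X|-1$ and *depth* $\max_{S\in\mathcal X}|U\setminus S|$. The width and depth of a decomposition are the maxima over its bags. Their minima over all decompositions are the *tree width* $\mathsf{tw}(\mathsf G)$ and the *choice depth* $\mathsf{cd}(\mathsf G)$.

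As in JR's proofs, the algorithm is given the decomposition. We assume that no bag is contained in a neighboring bag, since such a bag can be merged into its neighbor.

Let $R_k$ be the set of rankings in which the products after position $k$ appear in increasing order of their labels. Then $|R_k|\le n^k$.

**Lemma 5.2 (Few Winners)** *If a bag $\mathcal X$ has width less than $k$ or depth less than $k$, then every pattern on $\mathcal X$ comes from a ranking in $R_k$.*

*Proof:* Any ranking $\sigma$ has at most $k$ distinct winners on $\mathcal X$. For width, this is immediate. For depth, take $S\in\mathcal X$ whose winner is ranked lowest. Every other winner is preferred to $\sigma[S]$, so it lies in $U\setminus S$, which has fewer than $k$ elements.

Now move the winners to the top, keeping their order, and sort the other products by label. The new ranking lies in $R_k$ and has the same pattern on $\mathcal X$. ■

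### 5.2 The Algorithm and the LP

The *bag LP* has one variable for each bag and each pattern on that bag. It requires that the variables of each bag form a probability distribution, and that neighboring bags have the same marginal distribution on their intersection. It sets $x_{i,S}$ equal to the probability that $i$ wins $S$, computed in any one bag containing $S$.

**Theorem 5.3 (Complexity in Tree Width and Choice Depth)** *For every tree decomposition of a choice graph, the bag LP projects onto $\mathscr M$. Moreover:*

*(a) If the decomposition has width $w$, then (1) can be solved in $O((w+1)mn^{w+2})$ operations, and the bag LP has $O(mn^{w+1})$ variables and constraints.*

*(b) If it has depth $d$, then (1) can be solved in $O(mn^{2d+2})$ operations, and the bag LP has $O(mn^{d+1})$ variables and constraints.*

*Proof:* Root the decomposition, number the bags so that parents precede children, and put $\mathcal C_t=\mathcal X_t\cap\mathcal X_{p(t)}$. Cutting the edge between these two bags leaves $\mathcal X_t$ on one side and all earlier bags on the other. An offer set outside $\mathcal C_t$ occurs on only one side. Two adjacent such sets occur on the same side, because they share a bag. Thus no path avoiding $\mathcal C_t$ changes sides, and the bags form an elimination sequence. Each nonroot bag has a set outside $\mathcal C_t$, which occurs in no earlier bag, so $L\le m$.

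*Exactness.* Every distribution over rankings gives a feasible point. Conversely, every feasible point satisfies

$$
\mathbb E_{p(t)}f^{\mathcal C_t}=\mathbb E_tf^{\mathcal C_t}\le\mathbb E_tf,
$$

because $f^{\mathcal C_t}$ is $\mathcal C_t$-local and at most $f$. So Lemma 3.3 applies.

*Size.* Put $k=w+1$ in case (a) and $k=d+1$ in case (b). By Lemma 5.2, each $\mathcal X_t$, and hence each $\mathcal C_t$, has at most $n^k$ patterns. The LP therefore has $O(mn^k)$ variables and constraints.

*Running time.* Store each function by its values on $R_k$. Since $\mathcal C_t\subseteq\mathcal X_t$, Lemma 5.2 allows every minimum in the algorithm to be taken over $R_k$. Step $t$ thus groups $R_k$ by pattern on $\mathcal C_t$ and takes the minimum of $f_t$ in each group.

Let $s$ be the largest number of sets in a bag. Each winner is found in $O(n)$ operations, and the groups are formed by radix sort. Initialization, elimination, and recovery therefore cost $O(sn|R_k|)$ per bag, and $O(msn^{k+1})$ in total. In case (a), $s=w+1$. In case (b), a set in a bag is determined by the at most $d$ products it omits from the bag's union, so $s\le\sum_{j\le d}n^j\le2n^d$. ■

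Taking $w=\mathsf{tw}(\mathsf G)$ or $d=\mathsf{cd}(\mathsf G)$, and noting that $w+1\le n^w$, gives JR's bounds.

**JR's own formulations.** The same argument covers the particular polytopes of their Theorems 5.5 and 5.9. Each has a distribution on the states of every bag. For neighboring bags, it has a coupling of the two distributions, supported on pairs of states that come from a common ranking. A state is either a pattern or the ordered list of the top $d+1$ products of the bag's union (all of them, if there are fewer). Such a list meets every set in the bag, so it determines the pattern.

A distribution over rankings supplies all these variables. Conversely, coupled states have the same pattern on $\mathcal C_t$, so the induced pattern distributions satisfy the bag LP. They therefore come from one distribution over rankings, and both polytopes are exact.

## 6. Conclusion and Extensions

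Theorems 4.1 and 5.3 establish the entire table in Section 1.1. We close with two further consequences. The first removes the choice depth from the exponent.

**Corollary 6.1 (Fixed-Parameter Tractability)** *Given a decomposition of depth $d$, problem (1) can be solved in $O(d!\,m^4n^2)$ operations, and the bag LP has $O(d!\,m^2n)$ variables and constraints.*

*Proof:* In the proof of Lemma 5.2, the list of winners is an ordered subset of $U\setminus S$ followed by one product. There are at most $m$ choices of $S$, at most $\sum_{j\le d}d!/j!\le3\,d!$ ordered subsets, and at most $n$ last products. Over all bags, this gives at most $3\,d!\,m^2n$ lists, which bounds the total number of patterns. Complete each list to a ranking, use these rankings in place of $R_k$, and note that $s\le m$. ■

The second shows that polynomial solvability requires knowing neither the graph nor a decomposition. It borrows the idea of a decomposition-independent LP from Braun et al. (2015, Theorem 10.3).

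**Corollary 6.2 (No Decomposition Needed)** *Fix $d$. From $\mathcal M$ alone, one can build in polynomial time an LP that projects onto $\mathscr M$ whenever $\mathcal M$ has some choice graph of choice depth at most $d$.*

*Proof:* For each $U$ obtained by adding at most $d$ products to an offer set, form the candidate bag

$$
\mathcal X(U)=\{S\in\mathcal M: S\subseteq U,\ |U\setminus S|\le d\}.
$$

There are at most $2mn^d$ candidates. Each has depth at most $d$, so its patterns can be listed from $R_{d+1}$. Give each candidate a distribution on its patterns, and require every two candidates to have equal marginals on their intersection. Define $x$ as in the bag LP.

Every distribution over rankings gives a feasible point. Conversely, take any decomposition of depth at most $d$. A bag with union $U$ lies inside the candidate $\mathcal X(U)$, so a feasible point induces a feasible point of the bag LP with the same $x$. Theorem 5.3 then gives $x\in\mathscr M$. ■

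The same argument works for fixed tree width $w$, with all nonempty collections of at most $w+1$ offer sets as candidates. We do not know whether the running time in Theorem 5.3(b) can be attained when no decomposition is supplied.

## References

Bertelè, U., F. Brioschi. 1972. *Nonserial Dynamic Programming*. Academic Press, New York.

Braun, G., S. Pokutta, A. Roy. 2015. Strong reductions for extended formulations. arXiv:1512.04932.

Chang, H., K. Saito, M. Zhu. 2026. Alternative computational formulations for testing discrete-choice random utility models: Half-space and network-flow formulations. arXiv:2611.19177.

Dechter, R. 1999. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence* **113**(1–2) 41–85.

Fagin, R. 1977. Multivalued dependencies and a new normal form for relational databases. *ACM Transactions on Database Systems* **2**(3) 262–278.

Falmagne, J. C. 1978. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology* **18**(1) 52–72.

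Fiorini, S. 2004. A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology* **48**(1) 80–82.

Jagabathula, S., P. Rusmevichientong. 2019. The limit of rationality in choice modeling: Formulation, computation, and implications. *Management Science* **65**(5) 2196–2215.

Kolman, P., M. Koutecký. 2015. Extended formulation for CSP that is compact for instances of bounded treewidth. arXiv:1502.05361.

Martin, R. K., R. L. Rardin, B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* **38**(1) 127–138.

Vorob'ev, N. N. 1962. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* **7**(2) 147–163.

Wainwright, M. J., T. S. Jaakkola, A. S. Willsky. 2005. MAP estimation via agreement on (hyper)trees: Message-passing and linear programming. arXiv:cs/0508070.
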